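# When Are Optimal Leaders Evenly Spaced? $k$-Leader Selection in Random One-Dimensional Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal leader sets in noisy consensus networks on paths and rings whose link variances are independent and identically distributed. With identical links, the best $k$ leaders among $n$ agents are evenly spaced. With random links, we ask where the best leaders lie and how much is gained by finding them, and we answer both questions for $k=o(n)$. The optimal leaders are asymptotically evenly spaced if and only if $k=o(n^{1/4})$. At this threshold, their displacements converge to an action minimizer of a randomly forced Burgers equation. Above it, they drift by unboundedly many spacings, and they improve on even spacing by a fraction asymptotic to $\gamma(36\sigma^2k/n)^{2/3}$. Here $\sigma$ is the coefficient of variation of the links and $\gamma$ is a universal constant. A distributed algorithm can recover most of this gain by looking on the order of $(n/k)^{4/3}$ hops, and no smaller order suffices.

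## I. INTRODUCTION

We consider leader-follower consensus systems, which model vehicle platoons, clock synchronization and sensor localization. Leaders hold a reference state, while followers steer by noisy measurements relative to their neighbors. The total steady-state variance of the followers measures the *coherence* of the formation. The *$k$-leader selection problem* asks for the $k$ leaders that minimize it [1].

On general graphs this problem is NP-hard [2], [3], and it has been approached by greedy selection [4] and convex relaxation [5]. More is known in one dimension. Patterson, McGlohon and Dyagilev [6], [7] solve it in polynomial time on weighted paths and rings. Fitch and Leonard [8] and Patterson, Yi and Zhang [9] show that even spacing is optimal on unweighted rings, and [9] also treats unweighted paths. For a single leader on a weighted tree, the optimum is the median, which does not depend on the weights and can be found inside the network [10].

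The algorithms of [6] are evaluated on paths and rings with independent random weights. Such networks are statistically homogeneous, so there is an obvious competitor that reads no weights at all, namely even spacing. Does the optimal leader set differ from it, and what is knowledge of the weights worth? To our knowledge, these questions have not been considered. The explicit solutions above do not cover many leaders with unequal weights, and constant-factor guarantees are too coarse to separate the two sets.

In this work, we show that the answer changes at $k\asymp n^{1/4}$, and we find the asymptotic gain of the optimal set below, at and above this threshold. We also determine the value of local information. Let the weights have mean one, and let each agent see $r$ hops, where $n/k\ll r\ll\min\{n,(n/k)^{4/3}\}$. Then the best possible expected gain is asymptotic to $\sigma^2kr/8$. Above the threshold, a linear-time algorithm of radius $O((n/k)^{4/3})$ recovers any fixed fraction of the full gain less than one.

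Our approach draws on the theory of weak pinning of Larkin [11] and of Fukuyama and Lee [12]. Heuristically, if the spacing is $m$, bending a run of $\ell$ leaders by one spacing costs about $m^2/\ell$ and can gain about $m^{3/2}\ell^{1/2}$ from the disorder. These balance at $\ell\asymp m^{1/3}$. Mayo and Kerstein [13] relate fronts in weakly random media to the Burgers equation by a similar scaling. The limiting action has the form studied by E, Khanin, Mazel and Sinai [14]. Our forcing is rougher than theirs, so we prove the properties we need directly. Our main tool is a reduction that holds for all leader sets simultaneously, with no restriction on how fast $k$ grows relative to $m$.

Section II states the model and the problem. Section III gives the reduction and analyzes the optimal leader set. Section IV treats local algorithms, Section V compares the optimum with greedy selection, and Section VI concludes.

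## II. PROBLEM FORMULATION

### A. System Model

The network is a path or a ring on the nodes $1,\dots,n$. Edge $e$ joins nodes $e$ and $e+1$, modulo $n$ on the ring. Measurements across it have noise intensity $\nu_e$, which we call its weight.

The weights are independent copies of a positive, bounded, nonconstant random variable. We rescale them to have mean one, and write $\xi_e=\nu_e-1$ and $\sigma^2=\mathbf E\xi_e^2$.

All limits are taken as $n\to\infty$ with $2\le k=o(n)$, and all bounds are for large $n$. Constants $c,C$ may depend on the weight distribution.

### B. Performance Measure

Let $L$ be the Laplacian with conductances $1/\nu_e$, and let $L_{ff}$ be its principal submatrix on the followers. As in [6], the total variance for a leader set $S$ is
$$R(S)=\tfrac12\operatorname{tr}(L_{ff}^{-1}).\tag{1}$$
Equivalently, $2R(S)$ is the sum of the effective resistances from the followers to $S$ [9]. Adding a leader decreases $R$, so we consider sets of exactly $k$ leaders. We write $S^*$ for any optimal set.

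### C. The Even-Spacing Problem

Place node $i$ at the point $i-\frac12$, so that edge $e$ has midpoint $e$. Define the nominal spacing and positions by
$$m=\begin{cases}n/k&\text{on the ring,}\\ n/(k-\frac13)&\text{on the path,}\end{cases}\qquad p_j=(j-\tfrac23)m .$$
The *evenly spaced set* $S_0$ consists of the nodes nearest to $p_1,\dots,p_k$.

A set $S$ with leaders at $y_1<\dots<y_k$ has displacements $d_j=y_j-p_j$ and gaps $[y_j,y_{j+1})$ of lengths $g_j$. On the ring, $y_{j+k}=y_j+n$. Define
$$\rho(S)=\frac{\max_jd_j-\min_jd_j}{m},\qquad D(S)=\sum_j(g_j-m)^2+\big[\,3d_1^2+3d_k^2\,\big],\tag{2}$$
where the bracket is present only on the path. The *spread* $\rho(S)$ is small exactly when $S$ is close, relative to $m$, to a translate of $S_0$.

**Problem Statement 1.** *Determine the asymptotic behavior of the spread $\rho(S^*)$ and of the gain $\Gamma=R(S_0)-R(S^*)$. Determine how much of the gain is available to agents that see only nearby weights.*

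## III. OPTIMAL LEADER SETS

We first encode a leader set as a path in a random potential. We then describe the scaling limit of this path problem and use it to analyze $S^*$.

### A. The Phase of a Leader Set

The *phase* of $S$ is the function $u$ that satisfies $u(y_j)=d_j/m$ and is linear on each gap. On the path, it is constant beyond the outermost leaders.

Divide the axis into *cells* $I_i=((i-1)m,im]$, $1\le i\le k$. On the path the last cell overhangs the network, and we fill it with fictitious edges having independent weights of the same law. Put
$$u_i=u(im),\qquad \Delta u_i=u_i-u_{i-1},\qquad a_i=\int_{I_i}|u'|.$$

Let $q(x)=x^2/(1+|x|)$. This function is convex, and it satisfies $\min(|x|,1)^2\le2q(x)$ and $|x|\le\sqrt{q(x)}+q(x)$. On a gap of length $g$, the quantity $w=mu'$ equals $1-m/g$, so $(g-m)^2/g=mw^2/(1-w)\ge mq(w)$. Integrating and applying Jensen's inequality in each cell gives
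$$\sum_j(g_j-m)^2\ge m^2\sum_{i=1}^kq(a_i)\ge m^2\sum_{i=1}^kq(\Delta u_i).\tag{3}$$
On the path, the bracket in (2) equals $3m^2(u_0^2+u_k^2)$.

Let $\phi$ be the $1$-periodic function equal to $t^2-t+\frac13$ on $[0,1]$, and let $\psi(t)=\phi(t-\frac13)-\frac16$. Then $\psi$ has mean zero and derivative $\psi'(t)=2\{t-\frac13\}-1$, where braces denote the fractional part. We use this formula at the corners as well. The *cell potentials*
$$V_i(z)=\sum_{e\in I_i}\xi_e\,\psi(e/m-z)$$
are independent, centered and $1$-periodic. Their Lipschitz constants satisfy $\operatorname{Lip}V_i\le Cm$.

**Lemma 1.** *Let $Y=\sum\alpha_iV_i$ involve at most $\ell$ cells, with fixed $|\alpha_i|\le1$. Then $\sup|Y|\le\operatorname{Lip}Y$ and $\mathbf E(\operatorname{Lip}Y)^4\le C(\ell m)^2$. For fixed $w$ and $\delta\le\frac12$,*
$$\mathbf EY'(w)^2=\sigma^2\Big(\frac m3+O(1)\Big)\sum\alpha_i^2,\qquad \mathbf E\sup_{|z-w|\le\delta}|Y'(z)-Y'(w)|^2\le C\ell(\delta m+1).$$

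*Proof.* The first claim holds because $Y$ has mean zero over a period. Sort the edges by $\{e/m\}$. Since $\psi'$ has bounded variation on a period, summation by parts bounds $\sup|Y'|$ by a constant times the largest absolute partial sum of the terms $\alpha_i\xi_e$ in this order. Doob's inequality gives the moment bound.

The variance formula is a Riemann sum for $\int_0^1\psi'^2=\frac13$. Finally, $Y'(z)-Y'(w)$ equals $2(z-w)$ times the sum of all the terms, plus or minus twice the sum over the edges with $e/m-\frac13$ between $w$ and $z$ modulo $1$. There are at most $\ell(\delta m+1)$ such edges on each side of $w$, and Doob's inequality applies again. ∎

We will use two further facts repeatedly. A $1$-periodic function $Y$ satisfies $|Y(z)-Y(z')|\le\operatorname{Lip}Y\sqrt{2q(z-z')}$. Hence, for $\kappa>0$,
$$\kappa m^2q(z-z')+6m\big(Y(z)-Y(z')\big)\ge-18(\operatorname{Lip}Y)^2/\kappa .\tag{4}$$
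Also, with $U_j=\sum_{i=j}^kV_i$, every sequence $z$ satisfies
$$\sum_{i=1}^kV_i(z_i)=U_1(z_0)+\sum_{j=1}^k\big(U_j(z_j)-U_j(z_{j-1})\big).\tag{5}$$

### B. The Reduction for Ring and Path Graphs

Define
$$H_\kappa(S)=\kappa D(S)+6m\sum_{i=1}^kV_i(u_i).$$
From now on, $Z$ denotes a nonnegative random variable that is the same for all leader sets and has $\mathbf EZ=O(n)$. It may change from line to line, and it may depend on fixed parameters such as $\varepsilon$.

**Lemma 2.** *There is a random variable $A$ such that, for each $\varepsilon>0$ and simultaneously for all $S$,*
$$H_{1-\varepsilon}(S)-Z\le12R(S)-A\le H_{1+\varepsilon}(S)+Z.$$

*Proof.* Call a quantity *negligible* if, for every $\varepsilon>0$, its absolute value is at most $\varepsilon D(S)+Z$. If $Q\ge0$ is negligible, then so is $\sqrt{D(S)Q}$.

For an interval $I$, let $\omega(I)$ be the maximum of $|\sum_{e\in I'}\xi_e|$ over subintervals $I'\subseteq I$, and let $\omega_i=\omega(I_i)$. If $I$ has $g$ edges, the maximal Hoeffding inequality gives $\mathbf P(\omega(I)>t)\le2e^{-ct^2/g}$. In particular, $\sum_i\omega_i^2$ is negligible.

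Write $\|f\|$ for $\sup|f|$ plus the total variation of $f$ on the interval in question. Summation by parts gives
$$\Big|\sum_{e\in I}\xi_ef(e)\Big|\le\omega(I)\|f\|.\tag{6}$$
Suppose $v$ is piecewise linear on an interval of length at most $m$, has variation at most $a$, and stays within $a$ of $z$. Then
$$\|\psi(x/m-v(x))-\psi(x/m-z)\|\le8a.\tag{7}$$
Indeed, the function is bounded by $a$, and its derivative is $-v'\psi'(x/m-v)+m^{-1}[\psi'(x/m-v)-\psi'(x/m-z)]$. The bracket is at most $2$ in absolute value, and at most $2a$ outside a set of length $2am$.

*Step 1: one gap.* Consider a gap $I=[y,y+g)$. Let $s_i$ be the sum of its first $i$ weights, and put $t_i=i/g$ and $b_i=s_i-t_is_g$. The followers in the gap contribute to $2R(S)$ the amount
$$c(I)=\sum_{i=1}^{g-1}\frac{s_i(s_g-s_i)}{s_g}=\sum_{i=1}^{g-1}\Big[(1-t_i)^2s_i+t_i^2(s_g-s_i)\Big]-\sum_{i=1}^{g-1}\frac{b_i^2}{s_g}.$$
In the first sum on the right, $\nu_e$ has coefficient $g\phi((e-y)/g)-1/(12g)$. These coefficients add up to $(g^2-1)/6$.

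The second sum is at most $2\omega(I)^2$. To see this, note that $|b_i|\le\min(\omega(I),s_g)$. The bound is immediate if $s_g\ge g/2$. Otherwise $\omega(I)\ge g/2$, and the sum is at most $g\,\omega(I)$. Therefore
$$c(I)=\frac{g^2}6+g\sum_{e\in I}\xi_e\,\phi\Big(\frac{e-y}g\Big)+O\big(1+\omega(I)^2\big).\tag{8}$$

*Step 2: the sum of $\omega(I)^2$ over the gaps is negligible.* A gap with $m/2\le g\le2m$ meets at most three cells, and a cell meets at most four such gaps. These gaps therefore contribute at most $C\sum\omega_i^2$.

Any other gap has $(g-m)^2\ge M^2/4$, where $M=\max(g,m)$. For a fixed interval with $g$ edges,
$$\mathbf E\big(\omega(I)^2-\varepsilon M^2/4\big)_+\le CM^2e^{-c\varepsilon M}.$$
The sum of these positive parts over *all* intervals has expectation $O(n)$, so it can be included in $Z$.

*Step 3: the ring.* Sum (8) over the gaps, using $\sum g_j^2=km^2+D(S)$. By (6) and Step 2, replacing the factor $g$ in front of the random sum by $m$ makes a negligible error. On gap $j$ we have $\phi((e-y_j)/g_j)=\frac16+\psi(e/m-u(e))$. Up to negligible terms and terms that do not depend on $S$, it follows that $12R(S)$ equals
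$$D(S)+6m\sum_e\xi_e\,\psi(e/m-u(e)).\tag{9}$$

It remains to replace $u(e)$ by $u_i$ in each cell $I_i$. By (6) and (7), the error in that cell is at most $Cm\omega_ia_i$. It is also at most $Cm^2$. Fix $\delta>0$. If $\omega_i>\delta m$, then $m^2\le\omega_i^2/\delta^2$. Otherwise,
$$m\omega_ia_i\le m\omega_i\sqrt{q(a_i)}+\delta m^2q(a_i)\le2\delta m^2q(a_i)+\omega_i^2/\delta .$$
By (3), the total error is negligible.

*Step 4: the path.* The two end segments add $\sum_{e<y_1}e\nu_e+\sum_{e>y_k}(n-e)_+\nu_e$ to $2R(S)$. Up to a constant, the nonrandom part of $12R(S)$ is therefore $3y_1^2+\sum g_j^2+3(n-y_k)^2$. Substitute $y_1=m/3+d_1$ and $n-y_k=m/3-d_k$. The linear terms cancel, leaving $D(S)$ plus a constant.

Let the sum in (9) run over all $k$ cells. It then needs the correction $6\sum_e\xi_ef_{y_1}(e)$ at the left end, where
$$f_y(x)=\mathbf 1_{x<y}\big[x-m\phi((x-y)/m)\big].$$
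We claim that $\|f_{y_1}-f_{p_1}\|\le C|d_1|$ on $I=(0,\max(y_1,p_1)]$. To the left of both points this follows from (7). Between them only one of the two functions is nonzero. That function is $2$-Lipschitz, and it tends to $0$ or $d_1$ at the right endpoint. This proves the claim.

The correction thus differs from $6\sum_e\xi_ef_{p_1}(e)$, which does not depend on $S$, by at most $C|d_1|\omega(I)$. Either $I$ lies in two cells, or its length $g$ satisfies $d_1^2\ge g^2/4$. So $\omega(I)^2$ is negligible as in Step 2, and hence so is $|d_1|\omega(I)$.

The same argument applies at the right end, with the functions $\mathbf 1_{x>y}[(n-x)_+-m\phi((x-y)/m)]$ on $(\min(y_k,p_k),km]$. The rest of Step 3 is unchanged. ∎

Since $D(S_0)=O(k)$ and the phase of $S_0$ is $O(1/m)$, Lemma 2 gives
$$|12R(S_0)-A-6mU_1(0)|\le Z.\tag{10}$$
Every fixed set has $\mathbf EH_{1/2}(S)\ge0$. So no set chosen without reading the weights beats $S_0$ by more than $O(n)$ in expectation.

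Conversely, we can turn a sequence into a leader set. Let $S(z)$ consist of the nodes nearest to $p_j+mz_j$, $1\le j\le k$.

**Lemma 3.** *Fix $K$ and $\varepsilon\in(0,\frac12]$. Suppose that $|z_i|\le K$, $|\Delta z_i|\le\frac14$ and $z_0=z_k$, with $z_0=0$ on the path. Then $S(z)$ has $k$ nodes and, simultaneously for all such $z$,*
$$12R(S(z))-A\le(1+\varepsilon)m^2\sum_{i=1}^k(\Delta z_i)^2+6m\sum_{i=1}^kV_i(z_i)+3m^2(\Delta z_1)^2+Z.$$

*Proof.* The points $p_j+mz_j$ lie in the network and are at least $3m/4$ apart. Rounding moves each by at most $\frac12$, so
$$D(S(z))\le m^2\sum(\Delta z_i)^2+2m^2(\Delta z_1)^2+Cn.$$
A gap containing $im$ has index within $K+2$ of $i$. Hence $|u_i-z_i|\le m^{-1}+\sum_{|j-i|\le K+3}|\Delta z_j|$. For any $\delta>0$, this gives
$$6m\sum|V_i(u_i)-V_i(z_i)|\le\delta m^2\sum(\Delta z_i)^2+C_{\delta,K}\sum(\operatorname{Lip}V_i)^2+Cn.$$
Lemmas 1 and 2 complete the proof. ∎

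### C. The Limiting Problem

Let $W$ be a Brownian sheet, and put $F(t,z)=\int_0^1\psi(s-z)\,W(t,ds)$. This centered Gaussian field has covariance
$$\mathbf EF(t,z)F(t',z')=\min(t,t')\Big(\frac1{180}-\frac{w^2(1-w)^2}6\Big),\qquad w=\{z-z'\}.$$
The *action* of a path $h\in H^1[0,\tau]$ is $\int\dot h^2dt+\int F(dt,h(t))$. As in [14], we define it through integration by parts:
$$\mathcal A_\tau(h)=\int_0^\tau\dot h^2\,dt+F(\tau,h(\tau))-\int_0^\tau\partial_zF(t,h(t))\,\dot h(t)\,dt .$$

Call $h$ *closed* if $h(0)=h(\tau)$, and *pinned* if both values are $0$. Write $\operatorname{osc}h=\max h-\min h$. For $K\le\infty$, put
$$\gamma_{\rm pin}(\tau)=-\frac1\tau\,\mathbf E\min_{h\text{ pinned}}\mathcal A_\tau(h),\qquad\gamma_K(\tau)=-\frac1\tau\,\mathbf E\min_{\operatorname{osc}h\le K}\mathcal A_\tau(h).$$
The following lemma is proved in the Appendix.

**Lemma 4.**

(a) *Almost surely, $\partial_zF$ is continuous. The action is continuous on $H^1$, and lower semicontinuous along $H^1$-bounded sequences that converge uniformly.*

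(b) *Among pinned paths, among closed paths, and among all paths, the minimizer is almost surely unique up to integer shifts. In the first two cases it is nonconstant.*

(c) *As $\tau\to\infty$, both $\gamma_{\rm pin}(\tau)$ and $\gamma_\infty(\tau)$ converge to the same constant $\gamma\in(0,\infty)$.*

(d) *For $K<\infty$, $\limsup_{\tau\to\infty}\gamma_K(\tau)<\gamma$.*

One unit of time will correspond to
$$\Lambda=\Big(\frac m{36\sigma^2}\Big)^{1/3}$$
cells. Consider any block of $\ell$ consecutive cells, relabeled $1,\dots,\ell$, with $\ell/\Lambda\to\tau\in(0,\infty)$. For $z=(z_0,\dots,z_\ell)$, let $h_z$ interpolate $z_i$ linearly at the times $\tau i/\ell$, and put
$$J(z)=\Lambda\sum_{i=1}^\ell q(\Delta z_i)+\frac{6\Lambda}m\sum_{i=1}^\ell V_i(z_i).$$

**Lemma 5.** *The weights and $F$ can be coupled so that, almost surely, the following hold for every sequence $z=z^{(n)}$.*

(a) *If $J(z)$ is bounded above, then $\int\dot h_z^2$ is bounded.*

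(b) *If $\int\dot h_z^2$ is bounded, then $J(z)-\mathcal A_\tau(h_z)\to0$. The same holds with $(\Delta z_i)^2$ in place of $q(\Delta z_i)$.*

*Moreover, for $K\le\infty$, the variable $\inf_{\operatorname{osc}z\le K}J(z)$ is bounded in $L^2$, and its mean tends to $-\tau\gamma_K(\tau)$.*

*Proof.* Note that $6\Lambda/m=(\sigma\sqrt{m\Lambda})^{-1}$. Define
$$W_n(t,s)=\frac1{\sigma\sqrt{m\Lambda}}\sum_{i\le t\ell/\tau}\ \sum_{(i-1)m<e\le(i-1+s)m}\xi_e .$$
Up to a uniform error $O(\ell/\sqrt{m\Lambda})=o(1)$, these are normalized rectangular partial sums of an i.i.d. array of size $\ell\times\lfloor m\rfloor$. For centered entries of finite variance, such sums converge weakly to the Brownian sheet when both dimensions grow [15]. By Skorokhod's theorem, we may assume that $W_n\to W$ uniformly, almost surely.

Let $F_n(t,z)=\int\psi(s-z)W_n(t,ds)$. Integration by parts and (7) give
$$\sup_t\operatorname{Lip}\big(F_n(t,\cdot)-F(t,\cdot)\big)\le C\sup|W_n-W|\to0 .$$
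Both fields have mean zero in $z$, so also $F_n\to F$ uniformly. By summation by parts, the second term of $J(z)$ is exactly
$$F_n(\tau,h_z(\tau))-\int_0^\tau\partial_zF_n(t,h_z)\,\dot h_z\,dt .$$
This is at least $-M-M(2\ell\sum q(\Delta z_i))^{1/2}$, for a finite random $M$.

Thus, if $J$ is bounded above, $\Lambda\sum q(\Delta z_i)$ is bounded. This forces $\max|\Delta z_i|\to0$, and so $\Lambda\sum q(\Delta z_i)=(1+o(1))\int\dot h_z^2$. Claims (a) and (b) follow.

The infimum of $J$ now converges to the corresponding minimum of $\mathcal A_\tau$. The lower bound uses compactness modulo integer shifts and Lemma 4(a). The upper bound comes from sampling a minimizer, whose interpolants converge to it in $H^1$.

Finally, apply (4) and (5) to the block. The infimum is at most $J(0)$ and at least
$$-C\Lambda m^{-2}\Big[m\operatorname{Lip}U_1+\sum_{j\le\ell}(\operatorname{Lip}U_j)^2\Big].$$
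Both bounds are bounded in $L^2$ by Lemma 1, since $\Lambda^3\asymp m$. Hence the means converge. ∎

### D. Analysis of the Optimal Set

The ratio $k/\Lambda$ has order $(k^4/n)^{1/3}$. We treat in turn the cases in which it tends to zero, to a positive constant, and to infinity. The symbol $\Rightarrow$ denotes convergence in law.

**Theorem 1.** *On paths and rings, $\mathbf ED(S^*)\le Cnk$ and $\mathbf E\rho(S^*)^2\le Ck^4/n$. Suppose that $k=o(n^{1/4})$. Then on the ring,*
$$\frac{2\Gamma}{\sigma m\sqrt n}\Rightarrow F(1,0)-\min_zF(1,z).$$
*On the path, if also $k\to\infty$, then for a standard Brownian motion $\beta$,*
$$\frac{4\Gamma}{\sigma^2nk}\Rightarrow\int_0^1\beta^2-\Big(\int_0^1\beta\Big)^2 .$$

*Proof.* Let $u$ be the phase of $S^*$. Put $z^*=u_0$ on the ring and $z^*=0$ on the path. Apply (3), (5) and (4) with $\kappa=\frac14$. On the path, apply (4) also to the step from $0$ to $u_0$. This gives
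$$H_{1/2}(S^*)\ge\tfrac14D(S^*)+6mU_1(z^*)-C\sum_j(\operatorname{Lip}U_j)^2.$$
Lemma 3, for the constant sequence $z^*\bmod1$, gives $12R(S^*)-A\le6mU_1(z^*)+Z$. By Lemmas 1 and 2, $\mathbf ED(S^*)\le Cnk$. The bound on the spread follows from $m^2\rho^2\le kD$.

On the ring, the same lower bound and Lemma 3 for the best constant sequence give $12R(S^*)-A=6m\min U_1+O_P(nk)$. By (10),
$$2\Gamma=m\big(U_1(0)-\min U_1\big)+O_P(nk),$$
and $nk=o(m\sqrt n)$. Sort the edges by $\{e/m\}$. There are $ns+O(k)$ edges with $\{e/m\}\le s$. Donsker's theorem and integration by parts therefore give $U_1/(\sigma\sqrt n)\Rightarrow F(1,\cdot)$ in the uniform norm.

On the path, $\max|u_i|\le\sqrt{kD(S^*)}/m\to0$ in probability. Fix $\delta>0$. Let $X_j=U_j'(0)$, let $\bar X$ be the average of the $X_j$, and let $\eta_j=\sup_{|z|\le\delta}|U_j'(z)-X_j|$. For sequences in $[-\delta,\delta]$, (5) gives
$$\sum V_i(z_i)-U_1(0)=\sum_j\big(X_j-\bar X+O(\eta_j)\big)\Delta z_j+O\big((\operatorname{Lip}U_1+|\bar X|)(|z_0|+|z_k|)\big).$$
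Use (3) and complete the square in each $\Delta u_j$, in $u_0$ and in $u_k$. With probability tending to one,
$$12\Gamma\le\frac{9(1+2\delta)}{1-\varepsilon}\sum_j\big(|X_j-\bar X|+\eta_j\big)^2+O_P(n).$$

For the reverse bound, apply Lemma 3 with $z_0=0$ and $\Delta z_j=-3(X_j-\bar X)/m$. This sequence ends at $0$ and has $\max|z_j|=O_P(k^2/\sqrt n)=o_P(1)$, so the same expansion applies. Lemma 1 gives $\mathbf E\sum\eta_j^2\le Ck^2(\delta m+1)$. Letting $\delta,\varepsilon\to0$, we obtain
$$12\Gamma=9\sum_j(X_j-\bar X)^2+o_P(nk).$$
The $X_j$ are tail sums of independent centered variables with variance $(1+o(1))\sigma^2m/3$ and fourth moment $O(m^2)$. The invariance principle gives the stated limit. ∎

**Theorem 2.** *Suppose that $k/\Lambda\to\tau\in(0,\infty)$. Let $h^*$ minimize $\mathcal A_\tau$ among closed paths for the ring, and among pinned paths for the path. Then*
$$\Big(\frac{12\Lambda}{m^2}\,\Gamma,\ \rho(S^*)\Big)\Rightarrow\big(\mathcal A_\tau(0)-\mathcal A_\tau(h^*),\ \operatorname{osc}h^*\big),$$
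*and both limits are almost surely positive. The phase $t\mapsto u(tkm/\tau)$ of $S^*$ converges in law to $h^*$, uniformly and modulo integer shifts.*

*Proof.* Treat the whole network as one block, and use the coupling of Lemma 5. Here $n=o(m^2/\Lambda)$, and Theorem 1 gives $D(S^*)=O_P(m^2/\Lambda)$. Apply Lemma 2 and (3) to $S^*$, and apply Lemma 3 to the samples of $h^*$. This gives
$$J(u)-o_P(1)\le\frac\Lambda{m^2}\big(12R(S^*)-A\big)\le\mathcal A_\tau(h^*)+o_P(1).$$
For the upper bound, we work on the event $\max|h^*|\le K$ and let $K\to\infty$. The extra term in Lemma 3 vanishes because $\Lambda(\Delta z_1)^2\le C\int_0^{\tau/k}(\dot h^*)^2$.

The bound on $D(S^*)$ also gives $\max a_i\to0$ and, on the path, $u_0,u_k\to0$ in probability. Any subsequence has a further subsequence on which all these errors vanish almost surely. Along it, the paths $h_u$ are relatively compact modulo integer shifts, by Lemma 5(a).

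By Lemmas 4(a) and 5(b), every limit point is a minimizer in the relevant class. By Lemma 4(b) it equals $h^*$, and then $J(u)\to\mathcal A_\tau(h^*)$. Since $\max a_i\to0$, the phase has the same limit as $h_u$. Equation (10) handles $S_0$, and positivity follows from Lemma 4(b). ∎

Above the threshold, a nearly optimal set can be assembled block by block.

> **Algorithm 1** (block selection)
>
> **Input:** the weights, $k$, a time $\tau$, and a finite family $\mathcal F$ of pinned paths on $[0,\tau]$.
>
> 1. Cut the first $k-1$ cells into blocks of $\ell=\lceil\tau\Lambda\rceil$ cells and a remainder.
> 2. In each block, set $z_i=h(\tau i/\ell)$, where $h\in\mathcal F$ minimizes $m^2\sum(\Delta z_i)^2+6m\sum V_i(z_i)$ over that block.
> 3. Set $z_i=0$ elsewhere, and return $S(z)$.

For fixed $\tau$ and $\mathcal F$, the algorithm uses $O(n)$ arithmetic operations. Whether a node is selected depends only on the weights within $O(m^{4/3})$ hops.

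**Theorem 3.** *Suppose that $k/n^{1/4}\to\infty$. Then, in probability, on paths and rings,*
$$\rho(S^*)\to\infty,\qquad\frac{\Gamma}{R(S_0)}\sim\gamma\Big(\frac{36\sigma^2k}n\Big)^{2/3},\qquad\frac{D(S^*)}{km^2}\sim\frac\gamma3\Big(\frac{36\sigma^2k}n\Big)^{2/3}.$$
*For each $\varepsilon>0$, there are $\tau$ and $\mathcal F$ such that, with probability tending to one, the output $S$ of Algorithm 1 satisfies $R(S_0)-R(S)\ge(1-\varepsilon)\Gamma$.*

*Proof.* Put $N=km^2/\Lambda^2$. Both $n$ and $m\sqrt n$ are $o(N)$. Hence $Z=o_P(N)$, and (10) gives $12R(S_0)-A=o_P(N)$. Also, (8) gives $12R(S_0)\sim km^2$ in probability.

Cut the cells into blocks of $\lceil\tau\Lambda\rceil$ cells. By (3), $H_1(S)$ is at least $m^2/\Lambda$ times the sum of $J$ over the blocks. The block infima are independent and bounded in $L^2$, including that of a shorter last block. The means for the full blocks converge uniformly, because Lemma 5 holds for any choice of block. Chebyshev's inequality gives, for $K\le\infty$,
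$$\min_{\rho(S)\le K}H_1(S)\ge-\big(\gamma_K(\tau)+o_P(1)\big)N.\tag{11}$$

The proof of (11) uses only that the $\xi_e$ are i.i.d., bounded and centered. Replacing $\xi_e$ by $\xi_e/\kappa$ turns $H_1$ into $H_\kappa/\kappa$, and $N$ into $\kappa^{-4/3}N$. Taking $K=\infty$ and $\tau\to\infty$, we obtain, for each $\kappa>0$,
$$\min_SH_\kappa(S)\ge-\big(\gamma\kappa^{-1/3}+o_P(1)\big)N.\tag{12}$$

Fix $\delta>0$. By Lemma 4(a) and (c), separability of $H^1$ and monotone convergence, there are $\tau$ and a finite $\mathcal F$ with $\mathbf E\min_{\mathcal F}\mathcal A_\tau\le-(\gamma-\delta)\tau$. In Algorithm 1, the minimal block scores are independent. After division by $m^2/\Lambda$, they are bounded in $L^2$ and converge in law to $\min_{\mathcal F}\mathcal A_\tau$. Moreover, $m^2\sum(\Delta z_i)^2=O(N)$ and $m^2(\Delta z_1)^2=o(N)$. Lemma 3, with arbitrarily small $\varepsilon$, gives for the output $S$
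$$12R(S)-A\le-\big(\gamma-\delta-o_P(1)\big)N.\tag{13}$$

The same bound holds for $S^*$. Combining it with Lemma 2 for $\varepsilon=\frac12$ and (12) for $\kappa=\frac14$ gives $D(S^*)=O_P(N)$. Lemma 2, (12) and (13) now imply
$$12R(S^*)-A=H_1(S^*)+o_P(N)=-\big(\gamma+o_P(1)\big)N.$$
This proves the claims about $\Gamma$ and Algorithm 1. Comparing it with (11) and Lemma 4(d) gives $\mathbf P(\rho(S^*)\le K)\to0$ for each finite $K$.

Finally, by (12),
$$(\kappa-1)D(S^*)=H_\kappa(S^*)-H_1(S^*)\ge\big(\gamma(1-\kappa^{-1/3})-o_P(1)\big)N.$$
Letting $\kappa\to1$ from both sides gives $D(S^*)/N\to\gamma/3$. ∎

By passing to subsequences, Theorems 1–3 show that **$\rho(S^*)\to0$ in probability if and only if $k=o(n^{1/4})$.** Above the threshold, the gaps remain nearly equal, with root-mean-square deviation of order $m^{2/3}$. It is the accumulation of these deviations that destroys even spacing.

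## IV. LOCAL LEADER SELECTION

In a *rule of radius $r$*, each node decides whether to lead from $n$, $k$, its own index and the weights within distance $r$. The rule must always select exactly $k$ leaders. Let $\Gamma_r$ be the supremum of $\mathbf E[R(S_0)-R(S)]$ over such rules.

The following rule moves each leader by a triangular average of the nearby forces $-V_i'(0)$.

> **Algorithm 2** (local averaging)
>
> **Input:** the weights, $k$, and a radius $r$.
>
> 1. Set $\ell=\lfloor r/m\rfloor-3$.
> 2. Set $\zeta_i=V_i'(0)$ if $\ell<i\le k-\ell$ and $|V_i'(0)|\le m^{3/5}$. Otherwise set $\zeta_i=0$.
> 3. Set $x_j=-\frac3{2m}\sum_i(\ell-|i-j|)_+\,\zeta_i$.
> 4. Let $z_j$ be $x_j$ clipped to $[-1,1]$, and return $S(z)$.

**Theorem 4.** *On paths and rings, if $m\le r=o(n)$, then $\Gamma_r\le Ckr$. If also $r/m\to\infty$ and $r=o(m^{4/3})$, then*
$$\Gamma_r\sim\frac{\sigma^2kr}8,$$
*and Algorithm 2 attains this value asymptotically.*

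*Proof.* *Step 1: an upper bound of the right order.* Fix a rule and put $\ell=\lceil r/m\rceil+3=o(k)$. On the ring, read indices modulo $k$. On the path, set $u_i=0$ outside $0\le i\le k$ and $V_i=0$ outside $1\le i\le k$. In both cases $D\ge m^2\sum_jq(\Delta u_j)$, where $j$ ranges over at most $k+2$ indices.

Let $\tilde u_i=u_i\bmod1$ if $im$ lies in a gap of length at most $2m$, and let $\tilde u_i=0$ otherwise. The phase modulo $1$ is determined by the two adjacent leaders. Hence $\tilde u_i$ depends only on the cells $i'$ with $|i'-i|<\ell$.

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Then
$$\sum_i\langle u_i-\tilde u_i\rangle^2\le CD/m^2.\tag{14}$$
Indeed, a gap of length $g>2m$ contains at most $C(g-m)^2/m^2$ points $im$. An end segment with phase $a$ contributes at most $(2+|a|)\min(|a|,1)^2\le3a^2$.

Put $Y_j=\frac12\big(\sum_{i=j}^{j+\ell-1}V_i-\sum_{i=j-\ell}^{j-1}V_i\big)$. Telescoping gives
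$$\sum_iV_i(u_i)=\frac12\sum_i\big(V_i(u_{i-\ell})+V_i(u_{i+\ell})\big)+\sum_j\big(Y_j(u_j)-Y_j(u_{j-1})\big).$$
Replace $u$ by $\tilde u$ in the first sum on the right. By (14), $6m$ times the error is at most $\varepsilon D+C_\varepsilon\sum(\operatorname{Lip}V_i)^2$. After the replacement the sum has mean zero, because $V_i$ is independent of $\tilde u_{i\pm\ell}$. Lemma 2 and (10) give
$$12\,\mathbf E[R(S)-R(S_0)]\ge\mathbf E\Big[(1-2\varepsilon)D+6m\sum_j\big(Y_j(u_j)-Y_j(u_{j-1})\big)\Big]-C_\varepsilon n.\tag{15}$$
For $\varepsilon=\frac14$, (4) and Lemma 1 bound the right side below by $\frac14\mathbf ED-Ckr$. Thus $\Gamma_r\le Ckr$. Moreover, every rule with nonnegative expected gain has $\mathbf ED\le Ckr$.

*Step 2: the sharp upper bound.* Consider such a rule, and assume that $m\ll r\ll m^{4/3}$. The variable $w_j=\tilde u_{j+2\ell}$ is independent of $Y_j$. Call $j$ *good* if $|\Delta u_j|\le\delta$ and $\langle u_j-w_j\rangle\le\delta$.

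By (14) and Cauchy–Schwarz, $\sum_j\langle u_j-w_j\rangle^2\le C\ell^2D/m^2$. The expected number of bad indices is therefore at most $C_\delta k\ell^3/m=o(k)$.

Substitute $D\ge m^2\sum q(\Delta u_j)$ in (15). By (4), a bad index contributes at least $-C(\operatorname{Lip}Y_j)^2$. By Cauchy–Schwarz and the fourth-moment bound, the bad indices together contribute at least $-o(kr)$ in expectation.

For a good index, let $M_j=\sup_{|z-w_j|\le2\delta}|Y_j'(z)|$. Completing the square shows that it contributes at least $-9(1+\delta)M_j^2/(1-2\varepsilon)$. Conditioning on $w_j$ and applying Lemma 1 with $\sum\alpha_i^2\le\ell/2$ gives
$$\mathbf EM_j^2\le\big(\sigma^2/6+C\sqrt\delta+o(1)\big)\ell m.$$
Letting $\delta,\varepsilon\to0$ yields $12\Gamma_r\le(\frac32+o(1))\sigma^2kr$.

*Step 3: attainment.* Now let $\ell$ be as in Algorithm 2. Its output has $z_0=z_1=z_k=0$ and $|\Delta z_j|\le3\ell m^{-2/5}=o(1)$, so Lemma 3 applies. Leader $j$ stays within $m+1$ of $p_j$, and its position depends on weights within $(\ell+1)m$ of $p_j$. The rule therefore has radius at most $r$.

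By Hoeffding's inequality, the truncation in line 2 occurs with probability at most $2e^{-cm^{1/5}}$ for each $i$. Thus, for $\ell<i\le k-\ell$, the mean of $\zeta_i$ is smaller than any power of $m$, and $\mathbf E\zeta_i^2\sim\sigma^2m/3$. Clipping does not increase increments, so
$$m^2\,\mathbf E(\Delta z_j)^2\le\big(\tfrac32+o(1)\big)\sigma^2\ell m.$$

Let $x_i^\circ$ and $z_i^\circ$ be the values of $x_i$ and $z_i$ computed without the term $\zeta_i$. They are independent of $V_i$, so $\mathbf EV_i(z_i^\circ)=0$. Also, $\mathbf E(x_i^\circ)^2\le C\ell^3/m\to0$. On the event $|x_i^\circ|\le\delta$,
$$V_i(z_i)-V_i(z_i^\circ)=-\frac{3\ell}{2m}\,\zeta_i\Big(V_i'(0)+O\big(\sup_{|z|\le2\delta}|V_i'(z)-V_i'(0)|\big)\Big).$$
The complementary event is independent of $V_i$ and has probability $o(1)$. On it, the difference is at most $C\ell(\operatorname{Lip}V_i)^2/m$ in absolute value.

Applying Lemma 1 and letting $\delta\to0$ gives $6m\,\mathbf EV_i(z_i)=-(3+o(1))\sigma^2\ell m$, uniformly for $\ell<i\le k-\ell$. For the remaining $o(k)$ indices this mean is zero. Lemma 3 and (10) now give an expected gain of at least $\frac1{12}(3-\frac32-o(1))\sigma^2kr$. ∎

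When $k\gg n^{1/4}$, the full gain has order $km^{4/3}$. By Theorem 4, rules of radius $o(m^{4/3})$ obtain a vanishing fraction of it. By Theorem 3, radius $C_\varepsilon m^{4/3}$ suffices for the fraction $1-\varepsilon$. Agents must therefore see past about $m^{1/3}$ other leaders.

## V. AN EXAMPLE

The experiments in [6] use weights uniform on $(0,1)$. After rescaling, $\sigma^2=\frac13$, and the relative gain above the threshold is $\gamma(12k/n)^{2/3}$.

Those experiments also evaluate the greedy set $S_{\rm gr}$, formed by repeatedly adding the best single leader. On a 400-node ring, the ratio $R(S_{\rm gr})/R(S^*)$ seemed to settle near $1.05$. Equation (8) shows that on long rings it oscillates between $1$ and $9/8$. Similar dyadic oscillations are known in sequential quantization [16].

**Proposition 1.** *On the ring, suppose that $m/\log n\to\infty$, and let $\theta=k/2^{\lfloor\log_2k\rfloor}$. Then $R(S_{\rm gr})/R(S^*)=\theta(3-\theta)/2+o_P(1)$.*

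*Proof.* With probability tending to one, every arc $I$ with $g$ edges has $\omega(I)\le C\sqrt{g\log n}$. Then (8) and the trivial bound $c(I)\le Cg^2$ give
$$c(I)=g^2/6+O(g^{3/2}\sqrt{\log n}).$$
The error is at most $\varepsilon g^2+C_\varepsilon\log^2n$, so $12R(S^*)\sim n^2/k$.

Splitting a gap into lengths $g/2\pm x$ reduces $2R$ by $g^2/12-x^2/3+O(g^{3/2}\sqrt{\log n})$. The best split therefore has $x/g=O((\log n/g)^{1/4})$. Over successive splits, these relative errors form a geometric series. Hence, uniformly for $2^i\le2k$, the gaps of generation $i$ have length $(1+o(1))n/2^i$, and greedy finishes each generation before starting the next.

With $i=\lfloor\log_2k\rfloor$, it ends with $2^{i+1}-k$ gaps of generation $i$ and $2(k-2^i)$ gaps of generation $i+1$. Summing their squared lengths gives the claim. ∎

Unless $k$ is close to a power of two, greedy selection is thus worse by a constant factor than ignoring the weights altogether.

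## VI. CONCLUSION

We have described the optimal leader sets of random paths and rings. Even spacing persists exactly when $k=o(n^{1/4})$. In each regime, the leading-order gain depends on the normalized weight distribution only through its variance. Above the threshold, the gain is available to local algorithms at radius of order $(n/k)^{4/3}$ and at no smaller order.

We have characterized $\gamma$ by a variational problem but have not evaluated it. We have also not determined how fast the spread diverges, although we expect it to have order $\sqrt{k/\Lambda}$. Noise-corrupted leaders and the convergence-rate objective of [7] are natural next cases.

## APPENDIX

We prove Lemma 4. The action on a general time interval is defined using the increments of $F$ from its left endpoint. It is additive over adjacent intervals, and disjoint intervals have independent noise. For a fixed path, the noise term is a centered Gaussian variable.

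*(a)* Put $W^\circ(t,s)=W(t,s)-sW(t,1)$. Since $\psi$ has mean zero, $F(t,z)=-\int_0^1\psi'(s-z)W^\circ(t,s)\,ds$. Hence
$$\partial_zF(t,z)=2\int_0^1W^\circ(t,s)\,ds-2W^\circ(t,\{z+\tfrac13\}),$$
which is jointly continuous. If $h_n\to h$ uniformly with bounded $H^1$ norms, then $\dot h_n\to\dot h$ weakly. The noise terms therefore converge, and both continuity claims follow.

The variable $M=\sup_{t\le\tau,z}|\partial_zF|$ has all moments, and
$$\mathcal A_\tau(h)\ge\tfrac12\int\dot h^2-M-\tfrac12\tau M^2.$$
So all the minima exist and are integrable, and the minimizers have $\mathbf E\int\dot h^2<\infty$.

*(b)* We use a standard Gaussian perturbation argument (compare [17]). The Fourier coefficients of $F$ in $z$ are independent Brownian motions. Let $\chi(z)$ be $\cos2\pi z$ or $\sin2\pi z$, and let $f\ne0$ be continuous on $[0,\tau]$. We can write
$$F(t,z)=F^\perp(t,z)+X\chi(z)\int_0^tf,$$
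where $X$ is a nondegenerate Gaussian variable independent of $F^\perp$.

The action of $h$ is affine in $X$, with slope $\int f\chi(h)\,dt$. The minimum is concave in $X$, so it is almost surely differentiable at $X$. When it is, all minimizers have the same slope. Letting $f$ range over a countable dense set shows that all minimizers have the same function $e^{2\pi ih}$. This proves uniqueness.

If a constant $z$ is a minimizer, the first variation gives $\partial_zF(t,z)=0$ for all $t\le\tau$. In the pinned case $z=0$. In the closed case, we may take $z$ to be the smallest minimizer of $F(\tau,\cdot)$ in $[0,1)$. Either way, $z$ is independent of the field $F(\tau/2,\cdot)-\frac12F(\tau,\cdot)$. The derivative of this field at $z$ is a nondegenerate Gaussian variable, so it vanishes with probability zero.

*(c)* The function $\tau\gamma_{\rm pin}(\tau)$ is superadditive. It is positive by (b), since $\mathbf E\mathcal A_\tau(0)=0$. It is dominated by the finite subadditive function $\tau\gamma_\infty(\tau)$. Hence $\gamma_{\rm pin}(\tau)\to\gamma\in(0,\infty)$, and it remains to bound $\gamma_\infty$ from above.

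Let $X=h(\tau)-h(0)$ for the unconstrained minimizer $h$. This variable is square-integrable. It has mean zero, because $F(t,-z)$ has the same law as $F(t,z)$.

We build a pinned path on $[0,N(\tau+2)]$, for an integer $N$. Take $N$ intervals of length $\tau$, each preceded by a unit interval. On each interval of length $\tau$, use its unconstrained minimizer. Shift it by an integer so that a straight segment of slope at most $\frac12$ in absolute value joins it to the preceding piece. Finally, return linearly to $0$ over the remaining time $N$.

The straight segments are independent of the noise on their own intervals, so their noise terms have mean zero. Their total expected action is at most $N/4+2(N^2/4+N\mathbf EX^2)/N$. Dividing by $N$ and letting $N\to\infty$ gives
$$(\tau+2)\gamma\ge\tau\gamma_\infty(\tau)-1,$$
as required.

*(d)* Let $w$ be the tent function of height $B$ on $[0,1]$. For $Q\ge4$, define
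$$F_0(t,z)=-Q\int_0^t\cos2\pi(z-w(s))\,ds.$$
This field lies in the Cameron–Martin space of $F$. Hence the event that $\operatorname{Lip}(F(t,\cdot)-F_0(t,\cdot))\le1$ for all $t\le1$ has some probability $p>0$. On this event, with $v=h-w$,
$$\Big|\mathcal A_1(h)+Q-\int\dot h^2-Q\int(1-\cos2\pi v)\Big|\le1+\int|\dot h|.$$

If $\operatorname{osc}h\le K$, then $\operatorname{osc}v\ge B-K$. Since $\frac14\dot v^2+Q(1-\cos2\pi v)\ge\sqrt{2Q}\,|\dot v\sin\pi v|$, we obtain
$$\mathcal A_1(h)+Q\ge\tfrac12(B-K-1)\sqrt Q-C_B .$$

Now consider the path $w+\tilde v$, which has the same endpoints as $h$. Here $\tilde v$ moves linearly from $h(0)$ to $\lfloor h(0)\rfloor$ in time $Q^{-1/2}$, rests there, and moves linearly to $h(1)$ in the last $Q^{-1/2}$ units of time. It satisfies
$$\mathcal A_1(w+\tilde v)+Q\le C(K+1)^2\sqrt Q+C_B .$$

Choose $B$ large, and then $Q$ large. On the event above, every path of oscillation at most $K$ can then be improved by at least $1$ without moving its endpoints. Making this improvement in each unit interval where the corresponding event occurs gives
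$$\tau\gamma_\infty(\tau)\ge\tau\gamma_K(\tau)+p\lfloor\tau\rfloor .$$
Together with (c), this proves (d). ∎

## REFERENCES

[1] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *Proc. IEEE Conf. Decision and Control*, 2010.

[2] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991.

[3] H. Li, R. Peng, L. Shan, Y. Yi and Z. Zhang, "Current flow group closeness centrality for complex networks," arXiv:1802.02556.

[4] A. Clark, L. Bushnell and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," arXiv:1208.0946.

[5] F. Lin, M. Fardad and M. R. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," arXiv:1302.0450.

[6] S. Patterson, N. McGlohon and K. Dyagilev, "Efficient, optimal $k$-leader selection for coherent, one-dimensional formations," arXiv:1412.6595.

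[7] S. Patterson, N. McGlohon and K. Dyagilev, "Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks," arXiv:1604.07094.

[8] K. E. Fitch and N. E. Leonard, "Joint centrality distinguishes optimal leaders in noisy networks," arXiv:1407.1569.

[9] S. Patterson, Y. Yi and Z. Zhang, "A resistance distance-based approach for optimal leader selection in noisy consensus networks," arXiv:1708.06873.

[10] S. Patterson, "In-network leader selection for acyclic graphs," arXiv:1410.6533.

[11] A. I. Larkin, "Effect of inhomogeneities on the structure of the mixed state of superconductors," *Sov. Phys. JETP*, vol. 31, 1970.

[12] H. Fukuyama and P. A. Lee, "Dynamics of the charge-density wave. I. Impurity pinning in a single chain," *Phys. Rev. B*, vol. 17, 1978.

[13] J. R. Mayo and A. R. Kerstein, "Scaling of Huygens-front speedup in weakly random media," arXiv:physics/0702211.

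[14] W. E, K. Khanin, A. Mazel and Ya. Sinai, "Invariant measures for Burgers equation with stochastic forcing," *Ann. of Math.*, vol. 151, 2000.

[15] M. J. Wichura, "Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters," *Ann. Math. Statist.*, vol. 40, 1969.

[16] H. Luschgy and G. Pagès, "Greedy vector quantization," *J. Approx. Theory*, vol. 198, 2015.

[17] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.
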